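\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On Dimension-Free Reverse Pinsker Inequalities for the Mutual
Information of Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information between two jointly log-concave random vectors is upper
bounded in terms of the total variation distance between their joint law and the
product of its marginals. The bound does not depend on the dimensions, it needs
no assumption on the likelihood ratio, and it is finite unless the two measures
are mutually singular. It is linear for small distances, which is the best
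possible order, and in this range the mutual information is within a universal
factor of the squared Hellinger distance. The result for small distances is also
proved for the conditional mutual information of three vectors with a log-concave
joint density. Two classical properties of Gaussian processes are thereby
extended to all processes with log-concave finite-dimensional distributions:
absolute regularity is equivalent to information regularity, and a joint law is
either singular with respect to the product of its two marginals or has finite
mutual information.
\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be random vectors with joint law $P$, and let
$Q=P_X\times P_Y$. Their dependence can be measured by the mutual information
\begin{equation}
I(X;Y)=D(P\|Q)=\E_P\Bigl[\log\frac{\mathrm{d}P}{\mathrm{d}Q}\Bigr],
\end{equation}
or by the total variation distance and the squared Hellinger distance
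\begin{equation}
|P-Q|=\int|p-q|,\qquad H^2(P,Q)=\int\bigl(\sqrt p-\sqrt q\bigr)^2 .
\end{equation}
Here $p$ and $q$ are densities of $P$ and $Q$, and logarithms are natural
throughout. These quantities satisfy
\begin{equation}
D(P\|Q)\ge\tfrac12|P-Q|^2,\qquad D(P\|Q)\ge H^2(P,Q),\qquad
H^2(P,Q)\le|P-Q|\le2,
\label{eq:basic}
\end{equation}
where the first relation is Pinsker's inequality. It originates in Pinsker's
study of the mutual information of random variables and processes
\cite{Pinsker64}.

A small total variation distance does not force a small mutual information. If
$X$ and $Y$ are standard Gaussian variables that coincide with probability
$\varepsilon$ and are independent otherwise, then $|P-Q|=2\varepsilon$ and
$I(X;Y)=\infty$. A reverse Pinsker inequality therefore needs an assumption.
Sason \cite{Sason15}, improving bounds of Verd\'u \cite{Verdu14} and of
Csisz\'ar and Talata \cite{CsiszarT06}, derived such inequalities for a bounded
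likelihood ratio and for a finite alphabet. One of them is
\begin{equation}
D(P\|Q)\le\log\Bigl(1+\frac{|P-Q|^2}{2Q_{\min}}\Bigr),
\end{equation}
where $Q_{\min}$ is the smallest mass of $Q$. The case of a bounded ratio was
developed in \cite{SasonV16}, and it was brought to its optimal form in
\cite{Binette19}. For the mutual information, upper bounds in terms of $|P-Q|$
and the alphabet size appear in \cite{CsiszarN04}, \cite{Pinsker05},
\cite{Prelov07}, \cite{Zhang07}. These assumptions already fail for two
correlated Gaussian variables.

A bound that is uniform in the dimension is needed when $X$ and $Y$ are the past
and the distant future of a random process. The process is \emph{absolutely
regular} if $|P-Q|$ tends to zero as the time gap grows, and it is
\emph{information regular} if $I(X;Y)$ does \cite{VolkonskiiR59}. The second
property implies the first by Pinsker's inequality. The converse is false in
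general, but it holds for stationary Gaussian processes (see
\cite[Chapter~IV]{IbragimovR78} and \cite{Bradley05}), where both quantities are
functions of the canonical correlations.

Log-concavity is a natural replacement for the Gaussian assumption. It covers
uniform laws on convex bodies, Gibbs measures with convex Hamiltonians, and
linear systems driven by independent Gaussian, Laplace, exponential or uniform
variables. For two arbitrary log-concave measures no reverse Pinsker inequality
holds, as the uniform laws on $[0,1+\varepsilon]$ and $[0,1]$ show. Meckes and
Meckes \cite[Proposition~7]{MeckesM14} proved one for an isotropic log-concave
$P$ and a standard Gaussian $Q$ on $\reals^n$, with a factor of order at least
$n\log n$. For a pair $(X,Y)$ with a log-concave density on $\reals^n$, the
variance bound of Bobkov and Madiman \cite{BobkovM11} and the varentropy
inequality of Salez \cite[Lemma~8]{Salez24} give
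$I(X;Y)\le C\sqrt n/(2-|P-Q|)$. Comparisons between the relative entropy and the
Hellinger distance are known under integrability conditions on the likelihood
ratio \cite{Kaji26}, \cite{WongS95}, and, without dependence on the dimension,
for Gaussian location mixtures with compactly supported mixing laws
\cite{LeeM26}.

This paper shows that joint log-concavity alone is sufficient for the mutual
information. There are universal constants $C$ and $a$ such that
\begin{equation}
I(X;Y)\le\frac{C\,H^2(P,Q)}{\bigl(1-\frac12|P-Q|\bigr)^{a}}
\le\frac{C\,|P-Q|}{\bigl(1-\frac12|P-Q|\bigr)^{a}}
\label{eq:main}
\end{equation}
whenever the law of $(X,Y)$ is log-concave, whatever the dimensions of $X$ and
$Y$. Furthermore, if $(W,X,Y)$ has a log-concave density, then
\begin{equation}
\min\bigl\{I(X;Y|W),\,1\bigr\}\le
C\,H^2\bigl(P_{WXY},\,P_WP_{X|W}P_{Y|W}\bigr).
\label{eq:mainconditional}
\end{equation}
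The linear order of \eqref{eq:main} as $|P-Q|\to0$ cannot be improved. The
constants that come out of the proof are very large, and the optimal rate of
growth as $|P-Q|\to2$ is not determined here.

The main difficulty is to exclude an event of small probability on which the
information density $\log\frac{\mathrm{d}P}{\mathrm{d}Q}$ is huge. This is done
in two stages. First, if conditioning on $Y=y$ produces a large likelihood ratio,
then log-concavity forces conditioning on nearby values of $Y$ to have a visible
effect as well, and these values carry much more probability. This bounds the
tail of the information density up to a level that increases as the dependence
becomes weaker. Second, $X$ is revealed gradually through a Gaussian channel.
This splits the mutual information into arbitrarily weak parts, and the tail
bound is applied on every dyadic scale.

The sections are arranged as follows. Section~\ref{sec:tail} derives the tail
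bound. Section~\ref{sec:local} proves \eqref{eq:mainconditional} and examines its
tightness. Section~\ref{sec:global} proves \eqref{eq:main}, and
Section~\ref{sec:processes} applies it to random processes. A geometric lemma is
proved in the appendix.

\section{An Upper Bound on the Tail of the Information Density}
\label{sec:tail}
In this section and the next, $P$ is the law of a triple $(W,X,Y)$ with a
log-concave density $p$, and $Q$ is the law with density
\begin{equation}
q(w,x,y)=p(w)\,p(x|w)\,p(y|w),
\label{eq:Q}
\end{equation}
so that $D(P\|Q)=I(X;Y|W)$. A pair $(X,Y)$ corresponds to the special case where
$W$ is independent of it.

\subsection{Main Result}
Let $Z=p/q$, and define the two $f$-divergences
\begin{equation}
E_\gamma(P\|Q)=\E_Q\bigl[(Z-\gamma)^+\bigr],\qquad
D_\varphi(P\|Q)=\E_Q\bigl[\varphi(Z)\bigr],
\end{equation}
where $\gamma\ge1$ and
\begin{equation}
\varphi(z)=\bigl(\tfrac z2-1\bigr)^++(1-2z)^+ .
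\end{equation}
The function $\varphi$ vanishes on $[\frac12,2]$, and
$\varphi(z)\le2(\sqrt z-1)^2$. Hence, for $\gamma\ge2$,
\begin{equation}
\tfrac12E_\gamma(P\|Q)\le D_\varphi(P\|Q)\le2H^2(P,Q)\le2D(P\|Q).
\label{eq:trivial}
\end{equation}
Under log-concavity, the first of these inequalities can be improved by a factor
that grows with $\gamma$.

\begin{theorem}
\label{thm:tail}
There is a universal constant $\gamma_0$ with the following property. If
$(W,X,Y)$ has a log-concave density, $\gamma\ge\gamma_0$ and
$D_\varphi(P\|Q)\le1/\gamma$, then
\begin{equation}
E_\gamma(P\|Q)\le\frac{D_\varphi(P\|Q)}{(\log\gamma)^3}.
\label{eq:tail}
\end{equation}
\end{theorem}

\subsection{Auxiliary Results}
The proof relies on three known results.
\begin{itemize}
\item \emph{The Pr\'ekopa--Leindler inequality} (see \cite{Gardner02}). If
non-negative measurable functions on $\reals^n$ satisfy
$F_0(x)F_2(x')\le F_1(\frac{x+x'}2)^2$ for all $x,x'$, then
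$\int F_0\int F_2\le(\int F_1)^2$. Consequently, marginals of log-concave
densities are log-concave.
\item \emph{McCann's interpolation} \cite[Proposition~1.3 and
Theorem~4.4]{McCann97}. Two probability densities $\pi_0,\pi_2$ on $\reals^n$
have a coupling $(Y,Y')$ whose midpoint $\bar Y=\frac12(Y+Y')$ has a density $r$
with
\begin{equation}
r(\bar Y)^2\le\pi_0(Y)\,\pi_2(Y')\quad\text{almost surely.}
\label{eq:McCann}
\end{equation}
This is the optimal coupling for the quadratic cost, and \eqref{eq:McCann}
follows from its Jacobian equation since
$\det\frac{\mathrm{Id}+S}2\ge\sqrt{\det S}$ for positive semidefinite $S$.
\item \emph{The localization lemma} \cite[Lemma~2.5]{LovaszS93}. If $u_1,u_2$
are lower semicontinuous integrable functions on $\reals^n$ with positive
integrals, then there are points $y_0,y_1$ and an affine function
$\ell\colon[0,1]\to[0,\infty)$ such that
$\int_0^1u_j\bigl((1-t)y_0+ty_1\bigr)\ell(t)^{n-1}\dd t>0$ for $j=1,2$.
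\end{itemize}

Densities are taken to be log-concave at every point, and their marginals are
defined pointwise by integration. The interior of the support of $Y$ is denoted
by $\Omega_Y$, and similarly for other vectors.

The following continuity property is used repeatedly. If $(X,Y)$ has a
log-concave density, then $y\mapsto p(\cdot|y)$ is continuous from $\Omega_Y$ to
$L^1$. Indeed, $p$ is continuous off the boundary of its support, the section of
this boundary at any $y\in\Omega_Y$ is a null set, and $p_Y$ is continuous and
positive on $\Omega_Y$. Scheff\'e's lemma therefore applies.

For a log-concave density $\pi$, and for points $y$ and $y+2v$ in the interior
of its support, let
\begin{equation}
\kappa_\pi(y,v)=\frac{\pi(y+v)^2}{\pi(y)\,\pi(y+2v)}\ge1 .
\end{equation}
For $\Lambda>1$, let
\begin{equation}
g(\Lambda)=\exp\bigl(\tfrac13\sqrt{\log\Lambda}\bigr).
\end{equation}
The first lemma is in the spirit of the dilation inequality of Nazarov, Sodin
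and Volberg \cite{NazarovSV03}. Like that inequality it is proved by
localization (see the appendix).

\begin{lemma}
\label{lem:spread}
There is a universal constant $\Lambda_0$ such that the following holds for
$\Lambda\ge\Lambda_0$. Let $\pi$ be a log-concave density, and let $\Omega$ be
the interior of its support. Let $A\subseteq\Omega$ be open, and let
$f\colon\Omega\to[0,\infty)$ be continuous. Assume that
\begin{equation}
f(y+v)+f(y+2v)\ge\frac1{\kappa_\pi(y,v)}
\label{eq:spreadhyp}
\end{equation}
whenever $y\in A$, $y+2v\in\Omega$ and $\kappa_\pi(y,v)\le\Lambda$. Then
\begin{equation}
\int f\pi\ge g(\Lambda)\,\min\Bigl\{\int_A\pi,\;\frac1\Lambda\Bigr\}.
\label{eq:spread}
\end{equation}
\end{lemma}

The next two lemmas supply conditions of the form \eqref{eq:spreadhyp}. It is
essential that $\kappa$ enters their conclusions only to the first power.

\begin{lemma}
\label{lem:pair}
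Let $(X,Y)$ have a log-concave density, and let
$Z(x,y)=\frac{p(x,y)}{p_X(x)p_Y(y)}$. Let $K\subseteq\Omega_X$ be a convex set
of positive probability, and let $\E_K$ denote expectation with respect to $P_X$
conditioned on $K$. Let $y,y+2v\in\Omega_Y$, $\kappa=\kappa_{p_Y}(y,v)$ and
$u\in(0,1]$. If $\E_K[(Z(X,y)-8\kappa)^+]\ge u$, then
\begin{equation}
\E_K\bigl[\varphi(Z(X,y+v))\bigr]+\E_K\bigl[\varphi(Z(X,y+2v))\bigr]
\ge\frac u{24\kappa}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define the following functions on $K$, and set them to zero elsewhere:
\begin{align*}
F_0(x)&=p_X(x)\max\bigl\{1,\,Z(x,y)/(8\kappa)\bigr\},\\
F_1(x)&=p_X(x)\max\bigl\{1,\,Z(x,y+v)/2\bigr\},\\
F_2(x)&=p_X(x)\min\bigl\{1,\,2Z(x,y+2v)\bigr\}.
\end{align*}
For $x,x'\in K$ with midpoint $\bar x$,
\begin{align*}
F_0(x)F_2(x')
&\le\max\Bigl\{p_X(x)p_X(x'),\;
\frac{p(x,y)\,p(x',y+2v)}{4\kappa\,p_Y(y)\,p_Y(y+2v)}\Bigr\}\\
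&\stackrel{\text{(a)}}{\le}\max\Bigl\{p_X(\bar x)^2,\;
\frac{p(\bar x,y+v)^2}{4\,p_Y(y+v)^2}\Bigr\}=F_1(\bar x)^2,
\end{align*}
where (a) uses the log-concavity of $p_X$ and $p$, and the definition of
$\kappa$. Let
\[
\alpha=\E_K\bigl[(\tfrac12Z(X,y+v)-1)^+\bigr],\qquad
\beta=\E_K\bigl[(1-2Z(X,y+2v))^+\bigr].
\]
It suffices to show that $\alpha+\beta\ge u/(24\kappa)$, and this is clear if
$\alpha+\beta>\frac14$. The Pr\'ekopa--Leindler inequality gives
$(1+\frac u{8\kappa})(1-\beta)\le(1+\alpha)^2$. Hence, if
$\alpha+\beta\le\frac14$, then
\[
\frac u{8\kappa}\le\frac{2\alpha+\alpha^2+\beta}{1-\beta}\le3(\alpha+\beta),
\]
as required.
\end{IEEEproof}

For $w\in\Omega_W$, let $E_\gamma(w)$ and $d(w)$ denote the divergences
$E_\gamma$ and $D_\varphi$ from $P_{XY|W=w}$ to the product of its marginals.
Both are continuous functions on $\Omega_W$. Their averages over $W$ are
$E_\gamma(P\|Q)$ and $D_\varphi(P\|Q)$, respectively.

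\begin{lemma}
\label{lem:triple}
Let $(W,X,Y)$ have a log-concave density. Let $w,w+2v\in\Omega_W$,
$\kappa=\kappa_{p_W}(w,v)$, $u\in(0,1]$ and $\gamma\ge2^{11}\kappa/u^3$. If
$E_\gamma(w)>u$, then
\begin{equation}
d(w+v)+d(w+2v)\ge\frac{u^4}{2^{14}\kappa}.
\label{eq:triple}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $j=0,1,2$, let $p_j$ be the density of $(X,Y)$ given $W=w+jv$. Let $\rho_j$
and $\pi_j$ be its $X$- and $Y$-marginals, let $k_j(x|y)=p_j(x,y)/\pi_j(y)$, and
let $d_j=d(w+jv)$. By log-concavity,
$p_0(z)p_2(z')\le\kappa\,p_1(\frac{z+z'}2)^2$ for all $z,z'$.

Fix an integer $m$ with
\begin{equation}
800\,\kappa/u^3<m\le801\,\kappa/u^3,
\label{eq:m}
\end{equation}
so that $m\le\gamma/2$. Let $(Y_l,Y_l')$, $1\le l\le m$, be independent copies
of the coupling in \eqref{eq:McCann}, with midpoints $\bar Y_l$, and set
\[
s_l=\frac{\pi_1(\bar Y_l)}{\sqrt{\pi_0(Y_l)\,\pi_2(Y_l')}} .
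\]
These weights are positive because $(W,Y)$ has a log-concave density, and
\begin{equation}
k_0(x|Y_l)\,k_2(x'|Y_l')\le
\kappa\,s_l^2\,k_1\bigl(\tfrac{x+x'}2\big|\bar Y_l\bigr)^2
\label{eq:fibers}
\end{equation}
for all $x,x'$. By \eqref{eq:McCann}, $s_l\le\pi_1(\bar Y_l)/r(\bar Y_l)$, so
every non-negative function $h$ satisfies
\begin{equation}
\E\bigl[s_l\,h(\bar Y_l)\bigr]\le\int h\,\pi_1 .
\label{eq:weights}
\end{equation}
Let $\mathcal L=\{l\colon s_l\le2/u\}$. Taking $h=1$ shows that
$\prob[l\notin\mathcal L]\le u/2$. Define the random functions
\[
F_0=\max_{l\in\mathcal L}k_0(\cdot|Y_l),\qquad
F_1=\max_{l\in\mathcal L}s_l\,k_1(\cdot|\bar Y_l),\qquad
F_2=\min_{1\le l\le m}k_2(\cdot|Y_l'),
\]
where an empty maximum is zero. By \eqref{eq:fibers} and the
Pr\'ekopa--Leindler inequality,
\begin{equation}
\int F_0\int F_2\le\kappa\Bigl(\int F_1\Bigr)^2 .
\label{eq:PLrandom}
\end{equation}
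The three integrals are now estimated.

Call an index $l$ \emph{large at $x$} if $k_0(x|Y_l)>\gamma\rho_0(x)$. For a
fixed $x$, these events are independent, and each has probability at most
$1/\gamma$ by Markov's inequality. Keeping only the points at which exactly one
index is large gives
\begin{align*}
\E\int F_0
&\ge m\Bigl(1-\frac m\gamma\Bigr)\,
\E\Bigl[1\{1\in\mathcal L\}\int k_0(x|Y_1)\,
1\{k_0(x|Y_1)>\gamma\rho_0(x)\}\dd x\Bigr]\\
&\ge\frac m2\Bigl(E_\gamma(w)-\frac u2\Bigr)\ge\frac{mu}4 .
\end{align*}
Since $\int F_0\le m$, it follows that
\begin{equation}
\prob\Bigl[\int F_0\ge\frac{mu}8\Bigr]\ge\frac u8 .
\label{eq:F0}
\end{equation}

Next, let $\alpha(y)=\int(k_1(\cdot|y)-2\rho_1)^+$ and
$\beta(y)=\int(\frac12\rho_2-k_2(\cdot|y))^+$. Then
$\int\alpha\pi_1\le2d_1$ and $\int\beta\pi_2\le d_2/2$, and
\[
\int F_1\le\frac4u+\sum_{l=1}^ms_l\,\alpha(\bar Y_l),\qquad
\int F_2\ge\frac12-\sum_{l=1}^m\beta(Y_l').
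\]
Markov's inequality and \eqref{eq:weights} yield
\begin{equation}
\prob\Bigl[\int F_1>\frac5u\Bigr]\le2md_1,\qquad
\prob\Bigl[\int F_2<\frac14\Bigr]\le2md_2 .
\label{eq:F12}
\end{equation}
Suppose that $d_1+d_2<u/(16m)$. By \eqref{eq:F0} and \eqref{eq:F12}, there is an
outcome with $\int F_0\ge mu/8$, $\int F_1\le5/u$ and $\int F_2\ge\frac14$. Then
\eqref{eq:PLrandom} gives $m\le800\kappa/u^3$, which contradicts \eqref{eq:m}.
Hence $d_1+d_2\ge u/(16m)$, and \eqref{eq:triple} follows from \eqref{eq:m}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:tail}}
The case without conditioning is treated first. The halving argument in its
proof is modeled on Stein's converse to the weak-type maximal inequality
\cite{Stein69}.

\begin{proposition}
\label{prop:pair}
Let $(X,Y)$ have a log-concave density, and let
$d=D_\varphi(P_{XY}\|P_X\times P_Y)$. If $\Lambda$ exceeds a universal constant
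and $d\le1/(4\Lambda^2)$, then
\begin{equation}
E_{8\Lambda}(P_{XY}\|P_X\times P_Y)\le\frac d{\sqrt{g(\Lambda)}}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
In this proof, $\prob$ and $\E$ refer to independent vectors $X\sim P_X$ and
$Y,Y'\sim P_Y$. Write $g=g(\Lambda)$, and let
\[
\zeta(x,y)=\bigl(Z(x,y)-8\Lambda\bigr)^+,\qquad
\bar\zeta(x)=\E[\zeta(x,Y)].
\]
The quantity to be bounded is $\E[\zeta]$. Since $p_X$ and $p_Y$ are the
marginals of $p$,
\begin{equation}
\bar\zeta(x)\le1\quad\text{and}\quad\E[\zeta(X,y)]\le1
\qquad\text{for all }x\in\Omega_X,\ y\in\Omega_Y .
\label{eq:marginals}
\end{equation}

\emph{Step 1: Large values of $\bar\zeta$.}
Let $\frac1{2\Lambda}\le u\le1$. Apply Lemma~\ref{lem:pair} with the roles of
$X$ and $Y$ exchanged and with $K=\Omega_Y$. It shows that the open set
$A=\{\bar\zeta>u\}$ and the function $f(x)=\frac{24}u\E[\varphi(Z(x,Y))]$
satisfy \eqref{eq:spreadhyp} for $\pi=p_X$. By \eqref{eq:trivial},
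$P_X(A)\le2d/u\le1/\Lambda$. Lemma~\ref{lem:spread} therefore gives
$P_X(A)\le24d/(ug)$. Integration over $u$, together with \eqref{eq:marginals},
yields
\begin{equation}
\E\Bigl[\Bigl(\bar\zeta-\frac1{2\Lambda}\Bigr)^+\Bigr]
\le\frac{24\,d\log(2\Lambda)}g .
\label{eq:step1}
\end{equation}

\emph{Step 2: Convex partitions.}
Let $n$ be the dimension of $X$, fix an integer $r\ge1$, and let $N=nr$. Start
with $\mathcal P_0=\{\Omega_X\}$. For $1\le t\le N$, obtain $\mathcal P_t$ by
cutting every cell of $\mathcal P_{t-1}$ with a hyperplane into two parts of
equal $P_X$-probability. The hyperplanes are orthogonal to the first coordinate
axis in the first $r$ rounds, to the second axis in the next $r$ rounds, and so
on. All the cells are convex.

Let $\zeta_t(x,y)$, $\varphi_t(x,y)$ and $\bar\zeta_t(x)$ be the $P_X$-averages
of $\zeta(\cdot,y)$, $\varphi(Z(\cdot,y))$ and $\bar\zeta$ over the cell of
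$\mathcal P_t$ that contains $x$. They are non-negative martingales in $t$, the
first two are continuous in $y$, and
\begin{equation}
\zeta_0\le1,\qquad\zeta_t\le2\zeta_{t-1}.
\label{eq:doubling}
\end{equation}
For any box with sides parallel to the axes, the cells of $\mathcal P_N$ that it
splits have total probability at most $2n2^{-r}$. Indicators of such boxes span
a dense subspace of $L^1(P_X)$, so
\begin{equation}
\E\,|\zeta_N-\zeta|\to0\quad\text{as }r\to\infty.
\label{eq:L1}
\end{equation}

\emph{Step 3: A maximal inequality.}
Let $M=\max_t\varphi_t$ and $A_x=\{y\colon\max_t\zeta_t(x,y)>1\}$. If $y\in A_x$
and $\kappa=\kappa_{p_Y}(y,v)\le\Lambda$, then Lemma~\ref{lem:pair}, applied with
$u=1$ to one of the cells that contain $x$, gives
\[
M(x,y+v)+M(x,y+2v)\ge\frac1{24\kappa}.
\]
One of the two terms is at least $1/(48\kappa)$. Hence, for every fixed $x$, the
set $A_x$ and the function
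\[
f(y)=96\Bigl(\min\{M(x,y),1\}-\frac1{96\Lambda}\Bigr)^+
\]
satisfy \eqref{eq:spreadhyp} for $\pi=p_Y$. Applying Lemma~\ref{lem:spread} and
averaging over $x$,
\begin{equation}
\E\Bigl[\min\Bigl\{P_Y(A_X),\frac1\Lambda\Bigr\}\Bigr]
\le\frac{96}g\int_{1/(96\Lambda)}^1\prob[M>u]\dd u
\le\frac{96\,d\log(96\Lambda)}g,
\label{eq:step3}
\end{equation}
where the last step uses Doob's inequality $\prob[M>u]\le d/u$.

\emph{Step 4: Removing the minimum in \eqref{eq:step3}.}
Define the stopping times
\[
\tau(x,y)=\min\{t\colon\zeta_t(x,y)>1\},\qquad
\sigma(x)=\min\{t\colon\bar\zeta_t(x)>1/\Lambda\},
\]
with $\min\emptyset=\infty$. Let $b(x)=\prob[\tau(x,Y)<\sigma(x)]$, so that
$b(x)\le P_Y(A_x)$. Then
\begin{align*}
\E[b^2]
&\stackrel{\text{(a)}}{\le}2\sum_t
\prob\bigl[\tau(X,Y)=t<\sigma(X),\ t\le\tau(X,Y')<\infty\bigr]\\
&\stackrel{\text{(b)}}{\le}2\sum_t
\E\bigl[1\{\tau(X,Y)=t<\sigma(X)\}\,\zeta_t(X,Y')\bigr]\\
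&\stackrel{\text{(c)}}{\le}\frac2\Lambda\,\E[b].
\end{align*}
Here (a) holds by the symmetry between $Y$ and $Y'$. Inequality (b) is Doob's
inequality from time $t$ onwards, conditionally on $Y$, $Y'$ and the cell of $X$
in $\mathcal P_t$. Inequality (c) follows by averaging over $Y'$, since
$\bar\zeta_t\le1/\Lambda$ for $t<\sigma$. As
$\min\{b,1/\Lambda\}\ge b-\Lambda b^2/4$, we get
$\E[\min\{b,1/\Lambda\}]\ge\frac12\E[b]$. Thus, by \eqref{eq:step3},
\begin{equation}
\prob[\tau<\sigma]=\E[b]\le\frac{192\,d\log(96\Lambda)}g .
\label{eq:step4}
\end{equation}

\emph{Step 5: Optional stopping.}
By \eqref{eq:doubling}, $\zeta_\tau\le2$ whenever $\tau<\infty$. Stopping
$\zeta_t$ at $\min\{\sigma,\tau,N\}$ gives
\begin{equation}
\E[\zeta]\le\E\bigl[\zeta_\sigma1\{\sigma<\infty\}\bigr]
+2\,\prob[\tau<\sigma]+\E\bigl[\min\{\zeta_N,1\}\bigr].
\label{eq:step5}
\end{equation}
Since $\sigma$ depends only on $X$ and $\bar\zeta_\sigma>1/\Lambda$, the first
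term equals
\[
\E\bigl[\bar\zeta_\sigma1\{\sigma<\infty\}\bigr]
\le2\,\E\Bigl[\Bigl(\bar\zeta_\sigma-\frac1{2\Lambda}\Bigr)
1\{\sigma<\infty\}\Bigr]
\le2\,\E\Bigl[\Bigl(\bar\zeta-\frac1{2\Lambda}\Bigr)^+\Bigr].
\]
By \eqref{eq:L1}, the last term of \eqref{eq:step5} converges, as $r\to\infty$,
to $\E[\min\{\zeta,1\}]\le\prob[Z>8\Lambda]\le d/\Lambda$. Substituting
\eqref{eq:step1} and \eqref{eq:step4},
\[
\E[\zeta]\le d\,\Bigl(\frac{48\log(2\Lambda)+384\log(96\Lambda)}g
+\frac1\Lambda\Bigr),
\]
which is at most $d/\sqrt g$ for all sufficiently large $\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tail}]
Let $\bar d=D_\varphi(P\|Q)$, and set
\[
\Lambda=\sqrt\gamma,\qquad u=g(\Lambda)^{-1/5},\qquad\Lambda_1=u^{-1/3}.
\]
If $\gamma_0$ is large enough, then $\gamma\ge2^{11}\Lambda/u^3$,
$\gamma\ge8\Lambda_1$ and $\Lambda\ge\Lambda_0$, and $\Lambda_1$ is large enough
for Proposition~\ref{prop:pair}.

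By Lemma~\ref{lem:triple}, the set $A=\{w\colon E_\gamma(w)>u\}$ and the
function $f(w)=2^{14}u^{-4}d(w)$ satisfy \eqref{eq:spreadhyp} for $\pi=p_W$.
Moreover, $P_W(A)\le2\bar d/u\le2/(u\gamma)\le1/\Lambda$.
Lemma~\ref{lem:spread} then gives
\begin{equation}
P_W(A)\le\frac{2^{14}\,\bar d}{u^4g(\Lambda)}=2^{14}u\,\bar d .
\label{eq:PWA}
\end{equation}
Let $w\notin A$. If $d(w)>1/(4\Lambda_1^2)$, then
$E_\gamma(w)\le u\le4d(w)/\Lambda_1$. Otherwise, Proposition~\ref{prop:pair}
applies to $P_{XY|W=w}$, and
$E_\gamma(w)\le E_{8\Lambda_1}(w)\le d(w)/\sqrt{g(\Lambda_1)}$. Since
$E_\gamma(w)\le1$ on $A$, averaging over $W$ and using \eqref{eq:PWA} gives
\[
E_\gamma(P\|Q)\le\Bigl(\frac{2^{14}}{\Lambda_1^3}+\frac4{\Lambda_1}
+\frac1{\sqrt{g(\Lambda_1)}}\Bigr)\,\bar d .
\]
Finally, $\log\Lambda_1$ is a constant multiple of $\sqrt{\log\gamma}$. The
factor in parentheses is therefore $O\bigl(\exp(-c(\log\gamma)^{1/4})\bigr)$ for
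some universal $c>0$, and it is less than $(\log\gamma)^{-3}$ for large $\gamma$.
\end{IEEEproof}

\section{A Reverse Pinsker Inequality for the Conditional Mutual Information}
\label{sec:local}
Theorem~\ref{thm:tail} gives no further decay of the tail beyond
$\gamma=1/D_\varphi(P\|Q)$, so it does not by itself bound the mutual
information. This section overcomes the restriction by splitting the information
into small parts.

\subsection{Main Result and Proof}
\begin{theorem}
\label{thm:local}
There is a universal constant $C_0$ such that, if $(W,X,Y)$ has a log-concave
density and $Q$ is given by \eqref{eq:Q}, then
\begin{equation}
\min\bigl\{I(X;Y|W),\,1\bigr\}\le C_0\,H^2(P,Q).
\label{eq:local}
\end{equation}
\end{theorem}

The contribution of likelihood ratios above $\gamma$ to the relative entropy is
measured by
\begin{equation}
\psi_\gamma(z)=\int_\gamma^\infty(z-\lambda)^+\,\frac{\mathrm{d}\lambda}\lambda
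=\Bigl(z\log\frac z\gamma-z+\gamma\Bigr)1\{z>\gamma\}.
\end{equation}
This is the tail part of the representation of the relative entropy as an
integral of $E_\gamma$ divergences (see \cite{SasonV16}). It satisfies an
approximate chain rule.

\begin{lemma}
\label{lem:chain}
Let $z>0$ and $\gamma\ge8$, and let $T$ be a non-negative random variable with
$\E[T]=1$. Then
\begin{equation}
\E[\psi_\gamma(zT)]\le\psi_{2\gamma}(z)+z\,\E[\psi_{2\gamma}(T)]
+4\log\gamma\cdot\E\bigl[(zT-\tfrac\gamma2)^+\bigr].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Delta=\E[(zT-\frac\gamma2)^+]$. By Jensen's inequality,
$\Delta\ge(z-\frac\gamma2)^+$. The function
$e(\lambda)=\E[(T-\lambda)^+]-(1-\lambda)^+$ satisfies
$0\le e(\lambda)\le\min\{\lambda,1\}$, and
\[
\E[\psi_\gamma(zT)]-\psi_\gamma(z)
=z\int_{\gamma/z}^\infty e(\lambda)\,\frac{\mathrm{d}\lambda}\lambda .
\]
The range $\lambda\ge2\gamma$ contributes at most $z\,\E[\psi_{2\gamma}(T)]$.
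Consider the remaining range $\gamma/z\le\lambda<2\gamma$. If $z>\gamma$, it
contributes at most $z(1+\log2\gamma)\le2(1+\log2\gamma)\Delta$. If $z\le\gamma$,
then $\lambda\ge1$ and $ze(\lambda)\le\Delta$ on this range, so it contributes at
most $\Delta\log2\gamma$. Finally,
$\psi_\gamma(z)-\psi_{2\gamma}(z)\le\Delta\log2$, and
$2+3\log2+2\log\gamma\le4\log\gamma$ for $\gamma\ge8$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
\emph{Step 1: Reduction to a bounded support.}
Let $P'$ be another law of $(W,X,Y)$ with a density, and let $Q'$ be obtained
from it as in \eqref{eq:Q}. The triangle inequality gives
\begin{equation}
|Q-Q'|\le|P_{WX}-P'_{WX}|+|P_{WY}-P'_{WY}|+|P_W-P'_W|\le3|P-P'|.
\label{eq:Qcontinuity}
\end{equation}
Conditioning $P$ on a ball preserves log-concavity. As the radius grows, the
conditioned laws converge to $P$ in total variation, and by
\eqref{eq:Qcontinuity} the associated laws \eqref{eq:Q} converge to $Q$. Under
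this convergence the Hellinger distance is continuous, and the relative entropy
is lower semicontinuous. We may therefore assume that the support of $X$ has a
finite diameter $L$.

\emph{Step 2: Gaussian observations.}
Let $\theta_t=tX+B_t$, where $B$ is a standard Brownian motion independent of
$(W,X,Y)$. This is the incremental Gaussian channel of \cite{GuoSV05}, which also
underlies stochastic localization \cite{Eldan13}. The conditional density of $Y$
given $W$ and the path of $\theta$ up to time $t$ is
\[
\pi_t(y)\propto\int p(W,x,y)\,
\exp\bigl(\langle\theta_t,x\rangle-\tfrac t2\|x\|^2\bigr)\dd x .
\]
It depends on the path only through $\theta_t$, and the set on which it is
positive does not depend on $t$.

For $0\le s<t$, let $P_{s,t}$ be the law of the triple
$\bigl((W,\theta_s),\theta_t,Y\bigr)$, where $\theta_s$ is omitted if $s=0$. This
triple is a linear image of a log-concave vector, and it has a log-concave
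density. Let $Q_{s,t}$ be obtained from $P_{s,t}$ as in \eqref{eq:Q}, and let
$J(t)=I(\theta_t;Y|W)$. Then $J(0)=0$, and
\begin{equation}
Z_{s,t}=\frac{\mathrm{d}P_{s,t}}{\mathrm{d}Q_{s,t}}
=\frac{\pi_t(Y)}{\pi_s(Y)},\qquad D(P_{s,t}\|Q_{s,t})=J(t)-J(s).
\label{eq:window}
\end{equation}
Under both $P_{s,t}$ and $Q_{s,t}$, the law of $\theta_t-\theta_s$ given
$(W,\theta_s,Y)$ is a mixture of Gaussian laws with covariance
$(t-s)\,\mathrm{Id}$ and means $(t-s)x$, where $x$ lies in the support of $X$.
The joint convexity of the $\chi^2$-divergence gives
\begin{equation}
J(t)-J(s)\le\chi^2(P_{s,t}\|Q_{s,t})\le e^{(t-s)L^2}-1 .
\label{eq:chi}
\end{equation}
Hence $J$ is continuous and non-decreasing. Since $\theta_t/t\to X$, lower
semicontinuity for each value of $W$, Fatou's lemma and the data processing
inequality show that $J(t)\to I(X;Y|W)$ as $t\to\infty$.

\emph{Step 3: Splitting an interval.}
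Let $R_\gamma(s,t)=\E_{Q_{s,t}}[\psi_\gamma(Z_{s,t})]$. Let $\mathbb Q_s$ be the
measure under which $(W,\theta)$ has its true law and $Y$ is then drawn from
$\pi_s$. For $s<s'<t$, we have $Z_{s,t}=Z_{s,s'}Z_{s',t}$ and
$\mathrm{d}\mathbb Q_{s'}=Z_{s,s'}\dd\mathbb Q_s$. Since $\pi_t(y)$ is a
martingale in $t$, the factor $Z_{s',t}$ has conditional mean 1 under
$\mathbb Q_s$, given $W$, $Y$ and the path up to time $s'$. Applying
Lemma~\ref{lem:chain} conditionally, and then averaging, gives
\begin{equation}
R_\gamma(s,t)\le R_{2\gamma}(s,s')+R_{2\gamma}(s',t)
+4\log\gamma\cdot E_{\gamma/2}(P_{s,t}\|Q_{s,t})
\label{eq:split}
\end{equation}
for every $\gamma\ge8$.

\emph{Step 4: Summation over scales.}
Fix a universal constant $\Gamma\ge\max\{\gamma_0,4\}$ such that
\begin{equation}
\sum_{r=0}^\infty\frac{8\log(2^{r+1}\Gamma)}{\bigl(\log(2^r\Gamma)\bigr)^3}
\le\frac12 .
\label{eq:Gamma}
\end{equation}
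Let $0<\eta<I(X;Y|W)$ with $\eta\le1/(2\Gamma)$, and let $T$ be the first time
at which $J$ equals $\eta$. The first times at which $J$ reaches the multiples of
$2^{-r}\eta$ divide $[0,T]$ into a family $\mathcal I_r$ of $2^r$ intervals. Each
of them is the union of two intervals of $\mathcal I_{r+1}$. Let
\[
S_r=\sum_{[s,t]\in\mathcal I_r}R_{2^{r+1}\Gamma}(s,t).
\]
For $[s,t]\in\mathcal I_r$, it follows from \eqref{eq:trivial} and
\eqref{eq:window} that
\[
D_\varphi(P_{s,t}\|Q_{s,t})\le2^{1-r}\eta\le\frac1{2^r\Gamma}.
\]
Theorem~\ref{thm:tail} thus applies to $P_{s,t}$ with $\gamma=2^r\Gamma$. Summing
\eqref{eq:split} over $\mathcal I_r$ gives
\begin{equation}
S_r\le S_{r+1}+\frac{8\log(2^{r+1}\Gamma)}{\bigl(\log(2^r\Gamma)\bigr)^3}\;\eta .
\label{eq:recursion}
\end{equation}
Furthermore, $\psi_\gamma(z)\le(z-1)^2/(2\gamma)$. By \eqref{eq:chi} and the
superadditivity of $x\mapsto e^x-1$ on $[0,\infty)$,
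\[
S_r\le\frac{e^{TL^2}-1}{2^{r+2}\Gamma}\to0\quad\text{as }r\to\infty .
\]
Consequently, \eqref{eq:Gamma} and \eqref{eq:recursion} give $S_0\le\eta/2$.

\emph{Step 5: Conclusion.}
The function $z\log z-z+1-\psi_{2\Gamma}(z)$ is continuous on $[0,\infty)$, it
vanishes to second order at $z=1$, and it is affine for $z\ge2\Gamma$. It is
therefore at most $C_*(\sqrt z-1)^2$ for a universal constant $C_*$. Hence
\[
\eta=D(P_{0,T}\|Q_{0,T})\le S_0+C_*H^2(P_{0,T},Q_{0,T})
\le\frac\eta2+C_*H^2(P,Q),
\]
where the last step uses data processing for the channel from $X$ to $\theta_T$.
Taking the supremum over $\eta$ gives
$\min\{I(X;Y|W),\frac1{2\Gamma}\}\le2C_*H^2(P,Q)$. This proves \eqref{eq:local}
with $C_0=4\Gamma C_*$.
\end{IEEEproof}

\begin{corollary}
\label{cor:local}
In the setting of Theorem~\ref{thm:local}, if $H^2(P,Q)<1/C_0$, and in
particular if $|P-Q|<1/C_0$, then
\begin{equation}
H^2(P,Q)\le I(X;Y|W)\le C_0\,H^2(P,Q)\le C_0\,|P-Q| .
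\label{eq:twosided}
\end{equation}
\end{corollary}
\begin{IEEEproof}
The minimum in \eqref{eq:local} is less than 1, so it equals $I(X;Y|W)$. The
other inequalities are in \eqref{eq:basic}.
\end{IEEEproof}

\subsection{Discussion}
\begin{remark}
It is enough that $P$ be close to some Markov chain. Let $R$ be any law with a
density under which $X$ and $Y$ are conditionally independent given $W$. It need
not be log-concave. By \eqref{eq:Qcontinuity}, $|P-Q|\le4|P-R|$, so
Theorem~\ref{thm:local} gives
\[
\min\bigl\{I(X;Y|W),1\bigr\}\le4C_0\,|P-R| ,
\]
although $D(P\|R)$ may be infinite.
\end{remark}

\begin{remark}
The measures $P_{XY}$ and $P_X\times P_Y$ are both log-concave, but this alone
cannot imply \eqref{eq:local}, as noted in the introduction. In
Proposition~\ref{prop:pair}, the fact that the reference measure is built from
the marginals of $P_{XY}$ enters through \eqref{eq:marginals}. The conditional
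form of Theorem~\ref{thm:tail} is needed even when $W$ is absent, because the
proof of Theorem~\ref{thm:local} conditions on $\theta_s$.
\end{remark}

\subsection{Example: Tightness of the Linear Order}
For Gaussian variables with a small correlation, $I(X;Y)$ has the order
$|P-Q|^2$ of Pinsker's inequality. The following example attains the other
extreme. Let $L\ge1$, and consider the log-concave density
\[
p(x,y)=\frac1N\,e^{-\max\{x,y,0\}},\qquad x,y\ge-L,
\]
where $N=(L+1)^2+1$. Both marginals are equal to
$\frac1N(L+1+x^+)\,e^{-x^+}$. The quadrant $A=(0,\infty)^2$ satisfies
\[
P(A)=\frac2N,\qquad Q(A)=\frac{(L+2)^2}{N^2},
\]
and $Z\le1+(L+1)^{-2}$ outside $A$. Consequently, as $L\to\infty$,
\[
|P-Q|=2\,\E_Q[(Z-1)^+]\le\frac6{L^2},\qquad
I(X;Y)\ge\Bigl(\sqrt{P(A)}-\sqrt{Q(A)}\Bigr)^2\sim\frac{(\sqrt2-1)^2}{L^2}.
\]
The last term of \eqref{eq:twosided} therefore cannot be replaced by a function
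that is $o(|P-Q|)$, even for two scalar variables.

The example also limits extensions to R\'enyi divergences. The upper bounds in
\eqref{eq:twosided} hold for $D_\alpha(P\|Q)$ with $\alpha\le1$, by monotonicity
in the order. For $\alpha>2$, the function $p^\alpha q^{1-\alpha}$ grows
exponentially along the strip $|x-y|\le1$, so $D_\alpha(P\|Q)=\infty$ for every
$L$. The orders $\alpha\in(1,2]$ are not settled here.

\section{Extension of Theorem~\ref{thm:local} to Large Total Variation Distances}
\label{sec:global}
Theorem~\ref{thm:local} is informative only when $P$ is close to $Q$. This
section removes that restriction for the unconditional mutual information. From
now on, $P=P_{XY}$, $Q=P_X\times P_Y$, and $\imath=\log(p/q)$ is the information
density.

\subsection{Main Result and Proof}
\begin{theorem}
\label{thm:global}
There are universal constants $C$ and $a$ with the following property. If the
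law of $(X,Y)$ is log-concave, possibly supported on an affine subspace, and
$|P-Q|<2$, then
\begin{equation}
I(X;Y)\le\frac{C\,H^2(P,Q)}{\bigl(1-\frac12|P-Q|\bigr)^{a}} .
\label{eq:global}
\end{equation}
\end{theorem}

The first step shows that a large mutual information cannot be due to a rare
event.

\begin{lemma}
\label{lem:RH}
There are universal constants $c\in(0,1)$ and $I_0$ with the following property.
If $(X,Y)$ has a log-concave density with bounded support and
$I=I(X;Y)\ge I_0$, then $P(\imath>cI)\ge c$.
\end{lemma}

\begin{IEEEproof}
Log-concave densities have finite differential entropy, so $I<\infty$. Assume
that $I\ge2$, and let $M=\lceil I\rceil-1$, so that $I/2\le M<I$. With the
notation of the proof of Theorem~\ref{thm:local}, choose times
$0=t_0<\dots<t_M$ such that $J(t_j)=j$. Write $Z_j=Z_{t_{j-1},t_j}$, and let
$\mathcal F_j$ be generated by $Y$ and the path of $\theta$ up to time $t_j$.
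Under the true law, define
\[
h_j=1-\E\bigl[Z_j^{-1/2}\,\big|\,\mathcal F_{j-1}\bigr]\in[0,1],\qquad
S=\sum_{j=1}^Mh_j .
\]
By Theorem~\ref{thm:local},
\[
\E[h_j]=\tfrac12H^2\bigl(P_{t_{j-1},t_j},Q_{t_{j-1},t_j}\bigr)\ge b,
\qquad b=\frac1{2C_0}.
\]
Since $S\le M$, it follows that $\prob[S\ge bM/2]\ge b/2$. The product of the
$Z_j$ is $Z_{0,t_M}$, and $(1-h)e^h\le1$. Successive conditioning thus gives
$\E[Z_{0,t_M}^{-1/2}e^S]\le1$. By Markov's inequality,
\[
\prob\bigl[Z_{0,t_M}>e^{bM/2}\bigr]\ge\frac b2-e^{-bM/4}.
\]
With $\gamma=e^{bM/4}$,
\begin{align*}
P(\imath>\log\gamma)\ge E_\gamma(P\|Q)
&\stackrel{\text{(a)}}{\ge}E_\gamma(P_{0,t_M}\|Q_{0,t_M})
=\E\bigl[(1-\gamma/Z_{0,t_M})^+\bigr]\\
&\ge\bigl(1-e^{-bM/4}\bigr)\Bigl(\frac b2-e^{-bM/4}\Bigr),
\end{align*}
where (a) is the data processing inequality. The last expression exceeds $b/4$
for large $M$, and $\log\gamma\ge bI/8$. The lemma follows with $c=b/8$.
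\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
Assume first that $P$ has a density with bounded support. Let
$\omega=1-\frac12|P-Q|$. For $k\ge0$, define
\[
\mu(k)=\int\min\{p,e^kq\},\qquad p_k=\frac{\min\{p,e^kq\}}{\mu(k)},
\]
and set $\mu(\infty)=1$ and $p_\infty=p$. The function $\mu$ is continuous and
non-decreasing, from $\mu(0)=\omega$ to $\mu(\infty)=1$. A minimum of log-concave
functions is log-concave, so Lemma~\ref{lem:RH} applies to the law $P_k$ with
density $p_k$. Let $\imath_k$ and $I_k$ be the information density and the mutual
information of $P_k$.

Set $\varepsilon=c/4$ and $j_0=1+\log(1/\omega)+2\log(2/\varepsilon)$. We claim
that there is a universal constant $B_1$ such that
\begin{equation}
D(P_k\|Q)\le B_1j\qquad\text{if }j\ge j_0,\quad j+1\le k\le\infty,\quad
\mu(k)\le(1+\varepsilon)\mu(j).
\label{eq:claim}
\end{equation}
On the set $\{\imath>j+1\}$ we have $\min\{p,e^kq\}\ge2\min\{p,e^jq\}$, so
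\[
P_k(\imath>j+1)\le\frac{2\bigl(\mu(k)-\mu(j)\bigr)}{\mu(k)}\le2\varepsilon .
\]
Let $r_X$ and $r_Y$ be the densities of the marginals of $P_k$ with respect to
$P_X$ and $P_Y$. Since $p_k\le p/\omega$, both are at most $1/\omega$, and
\[
\imath_k\le\imath+\log(1/\omega)-\log r_X-\log r_Y .
\]
Each of $r_X$ and $r_Y$ is less than $\varepsilon/2$ with $P_k$-probability at
most $\varepsilon/2$. Hence $P_k(\imath_k>2j)\le3\varepsilon<c$. By
Lemma~\ref{lem:RH}, $I_k\le\max\{I_0,2j/c\}$, where $I_0$ is the constant of that
lemma. The claim follows because
\[
D(P_k\|Q)=I_k+\E_{P_k}[\log r_X+\log r_Y]\le I_k+2\log(1/\omega).
\]

Now let $j\ge j_0$. If $(1+\varepsilon)\mu(j)\ge1$, then \eqref{eq:claim} with
$k=\infty$ gives
\begin{equation}
I(X;Y)\le B_1j .
\label{eq:alt1}
\end{equation}
Otherwise, choose $j<k'<k<\infty$ with $\mu(k')=(1+\frac\varepsilon2)\mu(j)$ and
$\mu(k)=(1+\varepsilon)\mu(j)$. Then
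\[
P_k(\imath>k')\ge\frac{\mu(k)-\mu(k')}{\mu(k)}\ge\frac\varepsilon4 ,
\]
and $\log(p_k/q)\ge k'$ on this event. The negative part of $\log(p_k/q)$ has
$P_k$-expectation at most 1, so $D(P_k\|Q)\ge\varepsilon k'/4-1$. If $k\ge j+1$,
then \eqref{eq:claim} shows that $k'\le Bj$ for a universal constant $B\ge2$. The
same bound is immediate if $k<j+1$. Thus
\begin{equation}
\mu(Bj)\ge\bigl(1+\tfrac\varepsilon2\bigr)\mu(j).
\label{eq:alt2}
\end{equation}

For each of $j=j_0,Bj_0,B^2j_0,\dots$, either \eqref{eq:alt1} or \eqref{eq:alt2}
holds. Since $\omega\le\mu\le1$, inequality \eqref{eq:alt2} holds for at most
$N=\log(1/\omega)/\log(1+\frac\varepsilon2)$ of these values. Therefore
\begin{equation}
I(X;Y)\le B_1B^Nj_0\le C_1\,\omega^{-a}
\label{eq:poly}
\end{equation}
for universal constants $C_1\ge1$ and $a>0$. Since
$I(X;Y)=\min\{I(X;Y),1\}\cdot\max\{I(X;Y),1\}$, inequalities \eqref{eq:local} and
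\eqref{eq:poly} give \eqref{eq:global} with $C=C_0C_1$.

The assumption of a bounded support is removed as in Step~1 of the proof of
Theorem~\ref{thm:local}. If $P$ has no density, add independent Gaussian noise to
$X$ and to $Y$. The new pair has a log-concave density, and by data processing
the right side of \eqref{eq:global} does not increase. Letting the variance of
the noise tend to zero completes the proof, because the relative entropy is lower
semicontinuous under weak convergence.
\end{IEEEproof}

\subsection{Discussion}
\begin{remark}
Some growth of the bound as $|P-Q|\to2$ is unavoidable. Every pair of measures
satisfies the Bretagnolle--Huber inequality (see \cite{SasonV16})
\[
D(P\|Q)\ge-\log\bigl(1-\tfrac14|P-Q|^2\bigr).
\]
This lower bound is logarithmic in $1/(2-|P-Q|)$, whereas \eqref{eq:global} is
polynomial. The present method does not decide whether a universal multiple of
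the lower bound is also an upper bound on the mutual information of log-concave
pairs.
\end{remark}

\section{Absolute Regularity and Information Regularity of Log-Concave Processes}
\label{sec:processes}
A family of real random variables is called log-concave if all its
finite-dimensional distributions are log-concave. Gaussian processes are of this
type. So is every linear process $\xi_t=\sum_jc_jU_{t-j}$ with square-summable
coefficients and i.i.d.\ centered log-concave innovations $U_j$, because
log-concavity is preserved by linear maps and weak limits. The constants in
Theorem~\ref{thm:global} do not depend on the dimension, so the theorem extends
to such families.

\begin{theorem}
\label{thm:infinite}
Let $X$ and $Y$ be two families of real random variables, of any cardinality,
whose union is log-concave. Let $P$ be their joint law on the product
$\sigma$-algebra, and let $Q=P_X\times P_Y$. Then exactly one of the following
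holds:
\begin{enumerate}
\item $P$ and $Q$ are mutually singular;
\item $P\ll Q$, and $I(X;Y)$ is finite and satisfies \eqref{eq:global}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $P$ and $Q$ are not mutually singular, then $|P-Q|<2$. Passing to finite
subfamilies of $X$ and $Y$ does not increase $|P-Q|$ or $H^2(P,Q)$. By
Theorem~\ref{thm:global}, the mutual information between any two finite
subfamilies is at most the right side of \eqref{eq:global}. The supremum of these
quantities is $I(X;Y)$ (see \cite[Chapter~2]{Pinsker64}), and a finite relative
entropy implies that $P\ll Q$.
\end{IEEEproof}

For jointly Gaussian families, this alternative is contained in the
Feldman--H\'ajek dichotomy \cite{Feldman58}, \cite{Hajek58}. In contrast to the
Gaussian case, $Q$ need not be absolutely continuous with respect to $P$, as the
uniform law on a triangle shows.

Let $(\xi_t)$ be a process indexed by the integers or by the real line. Let
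$P^{t,\tau}$ be the joint law of the past $(\xi_s)_{s\le t}$ and the future
$(\xi_s)_{s\ge t+\tau}$, and let $Q^{t,\tau}$ be the product of their laws. The
coefficients of absolute regularity and of information regularity are
\[
\beta(\tau)=\sup_t\tfrac12\bigl|P^{t,\tau}-Q^{t,\tau}\bigr|,\qquad
I(\tau)=\sup_tD\bigl(P^{t,\tau}\|Q^{t,\tau}\bigr).
\]

\begin{corollary}
For every log-concave process, stationary or not, and for every $\tau>0$ with
$\beta(\tau)<1$,
\begin{equation}
2\beta(\tau)^2\le I(\tau)\le\frac{2C\,\beta(\tau)}{\bigl(1-\beta(\tau)\bigr)^a}.
\end{equation}
In particular, a log-concave process is absolutely regular if and only if it is
information regular, and $\beta(\tau)$ decays exponentially if and only if
$I(\tau)$ does.
\end{corollary}
\begin{IEEEproof}
Combine \eqref{eq:basic} with Theorem~\ref{thm:infinite}, and take the supremum
over $t$.
\end{IEEEproof}

\section*{Appendix: A Proof of Lemma~\ref{lem:spread}}
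Write $g=g(\Lambda)$, and suppose that \eqref{eq:spread} fails.

\emph{Reduction to one dimension.}
The functions $(g/\Lambda-f)\pi$ and $(g1_A-f)\pi$ are lower semicontinuous on
$\Omega$, and their integrals are positive. The integrals remain positive over a
sufficiently large compact convex set $K\subset\Omega$. Replace each function by
zero outside $K$, and by its minimum with zero on the boundary of $K$. The
resulting functions are lower semicontinuous on $\reals^n$, so the localization
lemma applies. It gives a probability measure $\nu$ on a segment in $K$ such that
\begin{equation}
\int f\dd\nu<g\,\min\{\nu(A),1/\Lambda\}.
\label{eq:needle}
\end{equation}
The measure $\nu$ is either a point mass or has a density $\rho$ proportional to
$\ell^{n-1}\pi$.

If $\nu$ is a point mass at $y$, then \eqref{eq:needle} gives $y\in A$ and
$f(y)<g/\Lambda$. On the other hand, \eqref{eq:spreadhyp} with $v=0$ gives
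$f(y)\ge\frac12$. This is impossible for large $\Lambda$. In the other case,
$\rho$ is log-concave and $\kappa_\rho\ge\kappa_\pi$ along the segment. Hence
\eqref{eq:spreadhyp} remains valid with $\rho$ in place of $\pi$.

\emph{Normalization.}
Let $\varepsilon=\frac13\min\{\nu(A),1/\Lambda\}$, which is positive by
\eqref{eq:needle}. Since $\nu(A)>2\varepsilon$, some point of $A$ has $\nu$-mass
at least $\varepsilon$ on each side. Choose an affine coordinate on the segment
such that this point is $0$, $\nu([0,\infty))\ge\frac12$, and
$\rho(0)=\varepsilon$. The function $h=\log(\rho/\varepsilon)$ is concave, and
$h(0)=0$. If $h$ has a supergradient $s>0$ at $0$, then
$\varepsilon\le\nu((-\infty,0])\le\varepsilon/s$, so $s\le1$. Consequently,
\begin{equation}
h(v)\le v\qquad\text{for }v\ge0 .
\label{eq:slope}
\end{equation}
Define $b>0$ by $\nu([b,\infty))=\frac14$. The hazard rate
$\rho(v)/\nu([v,\infty))$ of a log-concave density is non-decreasing, so
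\begin{equation}
\rho(2v)\ge\tfrac14\rho(v)\qquad\text{for }0\le v\le b/2 .
\label{eq:hazard}
\end{equation}
Let $b'$ be the largest number in $[0,b]$ such that $h\le\log(\Lambda/4)$ on
$[0,b']$.

\emph{Growth of the density.}
For $0\le v\le b'/2$, inequality \eqref{eq:hazard} gives
$\kappa_\rho(0,v)\le4e^{h(v)}\le\Lambda$. By \eqref{eq:spreadhyp} and
\eqref{eq:hazard},
\[
\varepsilon\,e^{h(2v)-h(v)}=\frac{\rho(v)}{\kappa_\rho(0,v)}
\le\rho(v)f(v)+4\rho(2v)f(2v).
\]
Integrating over $v$ and using \eqref{eq:needle},
\begin{equation}
\int_0^{b'/2}e^{h(2v)-h(v)}\dd v\le\frac3\varepsilon\int f\dd\nu<9g .
\label{eq:integral}
\end{equation}
The integrand is at least $\frac14$, so $b'<72g$.

Let $2\le t\le b'$. The interval $[t/4,t/2]$ has length at least $\frac12$, so by
\eqref{eq:integral} it contains a point $v$ with $h(2v)-h(v)\le\log(18g)$. Since
$h$ is concave and $2v\le t$, the left derivative of $h$ at $t$ is at most
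$4\log(18g)/t$. Together with \eqref{eq:slope}, this shows that on $[0,b']$
\begin{equation}
h\le2+4\log(18g)\log(36g)\le\tfrac12\log\Lambda .
\label{eq:hbound}
\end{equation}
The last inequality holds for large $\Lambda$ because
$4(\log g)^2=\frac49\log\Lambda$.

For $\Lambda>16$, the bound \eqref{eq:hbound} is strictly less than
$\log(\Lambda/4)$. Since $h$ is continuous on $[0,b]$, it follows that $b'=b$.
Therefore
\[
\frac14\le\nu([0,b])\le72g\cdot\varepsilon\sqrt\Lambda
\le\frac{24\,g(\Lambda)}{\sqrt\Lambda}.
\]
This is false when $\Lambda$ exceeds a universal constant, which proves the
lemma.

\end{document}
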